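# Type-Specific Misclustering Rates in Heterogeneous Networks with Nodal Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The node types of a heterogeneous network can differ by orders of magnitude in size and connectivity. The communities of one type may then be recoverable while those of the others are not. The existing guarantee for covariate assisted spectral clustering of such networks depends on a single eigenvalue, and hence on the hardest type.

We determine the order of the optimal misclustering exponent for each type separately. The exponent is computed by a finite recursion of Gaussian kernel matrices, which describes how information passes between types. A polynomial time procedure that does not know the connection probabilities or covariate means has error exponentially small in this exponent. No condition is placed on the ratios of the type sizes, on the degrees, or on the rank of the model. A minimax lower bound matches the upper bound, up to constant factors in the exponent and the network size, when the edge probabilities within each pair of types are comparable and the covariates are regular and of moderate dimension.

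In particular, a type can be exactly recoverable because of covariates two steps away in the network, although no other type can be clustered consistently.

## 1 Introduction

Many networks contain several kinds of nodes, such as countries and resolutions, or venues, papers and authors. Often only one kind is to be clustered, and the others are useful for what they reveal about it. This paper asks how accurately the nodes of one given type can be clustered from the whole network and all its covariates.

### 1.1 Background and Related Work

Sengupta and Chen (2015) introduced the heterogeneous stochastic blockmodel and proved that spectral clustering is consistent under it. Zhang and Chen (2020) did the same for a modularity method. Kusari, Roy and Sengupta (2026), hereafter KRS, added covariates using the operator of Binkiewicz, Vogelstein and Rohe (2017). With $T$ types and $K$ communities per type, their Theorem 4 bounds the number of misclustered nodes of each type by
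$$C\,TK\,n_{\max}/\chi^2. \tag{1}$$
Here $n_{\max}$ is the largest community size in any type, and $\chi$ is the ratio of the $TK$-th population eigenvalue to a noise level. The theorem requires a population operator of rank $TK$, logarithmic regularized degrees and, if covariates are used, logarithmically many of them.

For one node type, sharp exponents and exact recovery thresholds are known. See Abbe and Sandon (2015), Zhang and Zhou (2016), Liu, Wang and Yue (2026) and Zhou (2026). With covariates, see Abbe, Fan and Wang (2022), Braun, Tyagi and Biernacki (2022) and Dreveton, Fernandes and Figueiredo (2023). These results concern regimes in which nearly all labels can be recovered. Behne and Reeves (2022) obtained exact mean squared errors for a rank one Gaussian model with several groups of proportional sizes.

The closest work concerns very unbalanced bipartite graphs, where the small side can be clustered although the large side cannot (Florescu and Perkins, 2016; Ndaoud, Sigalla and Tsybakov, 2022). Braun and Tyagi (2023) proved an exponential rate there under rank and diagonal dominance conditions, with a lower bound of the same order for symmetric models. We know of no corresponding result for general connectivity matrices, more than two types, or covariates.

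### 1.2 Our Contributions

We define an exponent $\mathcal E_t$ for each type $t$ and prove three results, for fixed $K$ and $T$ and communities of comparable size within each type.

First, a new polynomial time procedure misclusters a fraction $\exp(-c\,\mathcal E_t)$ of type $t$, whether or not the other types are recoverable or even identifiable (Theorem 3).

Second, under a regularity condition, no procedure does better than $\exp(-C\mathcal E_t)$, even if it knows the parameters (Theorem 4). The two bounds use different constant values of a threshold in the definition of $\mathcal E_t$. Section 4.5 says precisely when they match.

Third, the hypotheses of KRS, together with mild regularity, imply $\mathcal E_t\ge c\chi\log N$ for a network of $N$ nodes (Corollary 5). The factor $\chi^{-2}$ in (1) is thus replaced by $N^{-c\chi}$, and recovery is exact once $\chi$ exceeds a constant.

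The paper is organized as follows. Section 2 fixes notation, and Section 3 describes the model and the procedure. Section 4 states the results, Section 5 gives two examples, and Section 6 concludes. Proofs are in Section 7.

## 2 Preliminaries on Graphs, Covariates and Kernels

The nodes are divided into known types $V_1,\dots,V_T$ of sizes $N_1,\dots,N_T$, with sum $N$ and minimum $N_{\min}$. We observe the adjacency matrix $A$ of an undirected graph and a covariate matrix $X\in\mathbb R^{N\times R}$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $S^+$ for the pseudoinverse, and $\mathrm{Pr}_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$. Scalar functions act on vectors entrywise, and $\circ$ is the entrywise product. By Schur's theorem, $\circ$ preserves the order $\preceq$ on positive semidefinite matrices.

For a positive semidefinite $K\times K$ matrix $S$, put
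$$S[a,b]=(e_a-e_b)^\top S(e_a-e_b),\qquad \mathsf K(S)_{ab}=\exp\{-S[a,b]/2\}.$$
This Gaussian kernel matrix has the representation
$$\mathsf K(S)=\mathbb E\,f_\omega f_\omega^*,\qquad f_\omega=\exp(\mathrm iS^{1/2}\omega),\quad \omega\sim N(0,I_K). \tag{2}$$

Unless stated otherwise, the positive constants $c,C$ depend only on $K$, $T$ and the numbers $\beta,\nu$ of Section 4.1. They may change from line to line.

## 3 Methodology

### 3.1 The Heterogeneous Blockmodel with Covariates

Node $i$ has an unknown label $z_i\in[K]$, where $K\ge2$. For distinct $i\in V_t$ and $j\in V_u$,
$$A_{ij}\sim\mathrm{Bernoulli}\{P_{tu}(z_i,z_j)\},\qquad P_{ut}=P_{tu}^\top.$$
The law of $X_{ir}$ depends only on $(t,z_i,r)$ and has mean $M_t(z_i,r)$. All edges and covariate entries are independent. Let $\rho_{tu}$ be the largest entry of $P_{tu}$.

### 3.2 Clustering by Subspace Propagation

The procedure maintains, for each type, a subspace of functions on the nodes. It passes these functions along the edges and takes polynomials of the results. It never has to decide which functions are informative.

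#### 3.2.1 Locating Cluster Centres

We use a polynomial time subroutine, Centres, constructed in Lemma 7. Its input is a sample from $K$ distributions with covariances $\preceq I$, in dimension at most a constant times the sample size. It returns $K$ points such that each mean is within a constant distance of one of them.

#### 3.2.2 The Algorithm (Het-Cov-Prop)

**Input:** $A$, $X$, the types, $K$, the numbers $\beta$ and $J$ of Section 4.1, and an integer $m$. Put $q=K2^K$ and $L=TK(TK+1)$.

1. **Splitting.** Assign the nodes independently and uniformly to three parts. Divide the first part in the same way into folds $I_0,\dots,I_4$, $F_1,\dots,F_q$, and $H_{\ell,l}$ for $0\le\ell<L$, $l\in[q]$. A superscript $t$ selects the type-$t$ nodes of a fold. Set
$$\hat\rho_{tu}=4\beta^{-2}\{\text{edge density between }I_0^t\text{ and }I_0^u+1/N_u\}.$$
For $i\in V_t$ and $F\subset V_u$, let $Y_i(F)=(A_{ij}/\sqrt{\hat\rho_{tu}})_{j\in F}$. Treat the covariates as type $0$ by writing $Y_i(F_l^0)=X_i/J$. Let $\mathcal U_t(F)=\mathrm{span}\{Y_i(F):i\in I_1^t\}$.

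2. **Preliminary labels.** For $t,u\in[T]$ and $l\in[q]$, run Centres on the projections of $Y_i(F_l^u)$, $i\in I_2^t$, onto $\mathcal U_t(F_l^u)$. The preliminary label $(u,l)$ of a type-$t$ node $i$ in an $H$-fold is the index of the centre nearest to $Y_i(F_l^u)$.

3. **Propagation.** For $\ell=0,\dots,L-1$ and each $H=H_{\ell,l}^t$, give node $i\in H$ these features:
   - the indicators of its preliminary labels;
   - its covariates, if $R\le m$;
   - if $\ell\ge1$, the inner products of $Y_i(H^u_{\ell-1,l'})$ with an orthonormal basis of $\mathcal S(H^u_{\ell-1,l'})$, for all $u$ and $l'$.

   Let $\mathcal S_0\subset\mathbb R^H$ be spanned by the monomials of degree at most $2q$ in the features. Form $\mathcal S(H)$ by adding to $\mathcal S_0$ the coordinate vectors $e_i$ of $m^3$ random nodes and of all nodes with $\|\mathrm{Pr}_{\mathcal S_0}e_i\|^2\ge m^{-2}$.

4. **Classification.** For $i\in V_t$, let $Y_i$ concatenate $Y_i(F_1^u)$, $0\le u\le T$, and $Y_i(H^u_{L-1,1})$, $u\in[T]$. Let $\mathcal U$ be the direct sum of the corresponding spaces $\mathcal U_t(F_1^u)$ and $\mathcal S(H^u_{L-1,1})$. Run Centres on $\mathrm{Pr}_{\mathcal U}Y_i$, $i\in I_3^t$, to obtain $\hat\mu_1,\dots,\hat\mu_K$. Put $v_{ab}=\hat\mu_a-\hat\mu_b$, and obtain $w_{ab}$ by clipping each coordinate that belongs to a type $u\ge1$ to $[-\sqrt{\hat\rho_{tu}},\sqrt{\hat\rho_{tu}}]$. Define
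$$\psi_i=K^{-1}\big(\langle w_{ab},Y_i\rangle/\|v_{ab}\|\big)_{a<b},$$
with $0/0=0$. Run Centres on $\psi_i$, $i\in I_4^t$. Assign each type-$t$ node outside the first part to the centre nearest to $\psi_i$.

5. **Completion.** Repeat with the second part in place of the first. Match the two labelings so as to maximize agreement on the third part, and use the second run to label the first part.

**Output:** Estimated labels $\hat z$.

#### 3.2.3 Choice of the Parameter $m$

At most $m^2\dim\mathcal S_0$ nodes satisfy $\|\mathrm{Pr}_{\mathcal S_0}e_i\|^2\ge m^{-2}$. Induction on $\ell$ therefore gives $C_1=C_1(K,T)\ge6$ such that $\dim\mathcal S(H)\le m^{C_1}$ whenever $m\ge2$. We take $m=\lfloor N_{\min}^{1/C_1}\rfloor$. Every $\mathcal S(H)$ then has dimension at most $N_{\min}$, and the running time is polynomial.

## 4 Theoretical Results: Error Exponents for Each Node Type

We first define a population recursion and describe its structure. We then show that the empirical subspaces follow this recursion, and derive upper and lower bounds on the error.

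### 4.1 Model Assumptions

Fix probability vectors $\pi_1,\dots,\pi_T$ on $[K]$ with entries at least $\beta>0$, and put $\Lambda_t=\mathrm{diag}(\pi_t)$.

**(A1)** The labeling belongs to the set $\mathcal Z$ of those $z$ for which community $a$ of type $t$ has size within $11\sqrt{TN_t}$ of $N_t\pi_t(a)$, for all $t$ and $a$.

**(A2)** Either $|X_{ir}|\le J$ for all $i,r$, as in KRS, or all the $X_{ir}$ are Gaussian with variance $J^2$.

For a given labeling, one may take $\pi_t$ to be its community proportions. The next condition is used only for the lower bound.

**(A3)** For some $\nu\in(0,1]$, every entry $p$ of every $P_{tu}$ satisfies $p(1-p)\ge\nu\rho_{tu}$. The covariates are Gaussian as in (A2), or take the values $\pm J$ with variance at least $\nu J^2$.

The densities $\rho_{tu}$ may be of different orders, and may be zero.

### 4.2 The Population Recursion

For $t,u\in[T]$, put $\bar P_{tu}=P_{tu}/\sqrt{\rho_{tu}}$, taken as zero if $\rho_{tu}=0$, and
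$$B_{tu}=\sqrt{N_u}\,\bar P_{tu}\Lambda_u.$$
Let $B_{t0}$ be $M_t/J$ with each column centred to have sum zero, and let $N_0=R$. For $0\le u\le T$, define
$$\Delta_{tu}(a,b)=\|B_{tu}^\top(e_a-e_b)\|^2,\qquad s_{tu}(a,b)=\frac{\Delta_{tu}(a,b)^2}{\Delta_{tu}(a,b)+N_u/N_t}.$$
For $u\ge1$, the quantity $\Delta_{tu}\le N_u\rho_{tu}$ is the signal that would be available if the labels of type $u$ were known. The *direct signal* $s_{tu}$ needs no such knowledge. Its form is familiar from Gaussian mixtures (Giraud and Verzelen, 2019; Ndaoud, 2022).

Covariates enter the recursion through a positive semidefinite matrix $\Gamma_t$. We call it *admissible* in each of these cases:

- $\Gamma_t=0$;
- $R\le m$, the covariates are Gaussian, and $\Gamma_t=B_{t0}B_{t0}^\top$;
- $R\le m$, and the columns $b_r$ of $B_{t0}$ can be split into $q$ groups, each with $\sum b_rb_r^\top\succeq\Gamma_t/(2q)$.

We call $\Gamma_t=B_{t0}B_{t0}^\top$ the *full* choice. If $R\le m$, it is admissible whenever $b_r^\top\Gamma_t^+b_r\le1/(4Kq^2)$ for all $r$. Indeed, whiten the columns and split them at random. The squared Frobenius distances of the $q$ group sums from $I/q$ then have expected total at most $1/(4q^2)$. The algorithm needs neither $\Gamma_t$ nor the split.

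Fix $\theta>0$. Join two communities $a,b$ of type $t$ when $\sum_{u=1}^Ts_{tu}(a,b)<\theta$, and call the connected components *seed classes*. Let $G_t^0(a,b)$ be $1$ if $a$ and $b$ share a seed class, and $0$ otherwise. Put $S_t^0=0$ and
$$S_t^{\ell+1}=\Gamma_t+\sum_{u=1}^TB_{tu}G_u^\ell B_{tu}^\top,\qquad G_t^{\ell+1}=G_t^0\circ\mathsf K(S_t^{\ell+1}). \tag{3}$$
The matrix $G_t^\ell$ describes what is known about a type-$t$ node after $\ell$ rounds. The all-ones matrix means no information, and the identity means full information.

**Definition 1.** The error exponent of type $t$ is
$$\mathcal E_t(\theta)=\min_{a\ne b}\Big\{\sum_{u=0}^Ts_{tu}(a,b)+S_t^L[a,b]\Big\}.$$

Our first result explains why $L$ rounds are enough. Given a partition of the communities of type $t$ into classes, let $\Pi_t$ replace a vector by its $\pi_t$-weighted average on each class. Put $\Pi_t^\perp=I-\Pi_t$. Since $\Lambda_u\Pi_u=\Pi_u^\top\Lambda_u$, we may write
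$$\tilde P_{tu}=\Pi_t^\perp\bar P_{tu}(\Pi_u^\perp)^\top,\qquad \tilde B_{tu}=\Pi_t^\perp B_{tu}\Pi_u^\perp=\sqrt{N_u}\,\tilde P_{tu}\Lambda_u.$$
Given $\Sigma_t\succeq0$ and a vector $f$ indexed by the communities of type $t$, put $|f|=(f^\top\Sigma_t^+f)^{1/2}$ on the range of $\Sigma_t$, and $|f|=\infty$ otherwise. Then $ff^\top\preceq|f|^2\Sigma_t$ whenever $|f|$ is finite.

**Lemma 1.** *There is $C_0=C_0(K,T,\beta)$ with the following property. For every $\lambda\ge1$ there are $\theta_\lambda,C_\lambda>0$, depending only on $\lambda,K,T,\beta$, such that for $\theta\le\theta_\lambda$ one can choose partitions and matrices $\Sigma_t$ satisfying:*

*(i) $\Sigma_t\preceq C_\lambda G_t^{L-1}$;*

*(ii) $\|f\|_\infty\le C_0|f|$ and $|f\circ g|\le C_0|f||g|$;*

*(iii) the class indicators $1_{\mathcal C}$, the vectors $\Pi_t^\perp B_{tu}1_{\mathcal C}$ and the columns of $\Pi_t^\perp\Gamma_t^{1/2}$ have $|\cdot|\le1$;*

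*(iv) $|\tilde B_{tu}g|\le C_0\lambda^{-1}|g|$ and $\|\tilde P_{tu}\|^2\le C_0\sqrt{\theta/(N_tN_u)}$.*

### 4.3 Behaviour of the Empirical Subspaces

Let $Z_H$ be the $|H|\times K$ membership matrix of a set $H$ of nodes of one type.

**Theorem 2.** *There is $\theta_1=\theta_1(K,T,\beta)\ge1$ such that the following holds under (A1) and (A2), with $\theta=\theta_1$ and any admissible $\Gamma_1,\dots,\Gamma_T$. With probability at least $1-C/m$, every $H=H_{\ell,l}^t$ satisfies*
$$Z_H^\top\,\mathrm{Pr}_{\mathcal S(H)}\,Z_H\succeq cN_t\,\Lambda_tG_t^\ell\Lambda_t.$$

There is no additive error in this bound. That matters because a very small eigenvalue of $G_t^\ell$ can be amplified in later rounds.

### 4.4 Misclustering Error Bound and Consistency

**Definition 2.** The set of misclustered nodes of type $t$ is $\mathcal M_t=\{i\in V_t:\hat z_i\ne\varsigma(z_i)\}$, where the permutation $\varsigma$ of $[K]$ minimizes its size.

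**Theorem 3.** *Under the assumptions of Theorem 2, there is an event $\Omega$ of probability at least $1-CN_{\min}^{-c}$ such that Het-Cov-Prop satisfies, for every type $t$,*
$$\mathbb E\Big[\frac{|\mathcal M_t|}{N_t}\,1_\Omega\Big]\le C\exp\{-c\,\mathcal E_t(\theta_1)\}.$$

By Markov's inequality, $|\mathcal M_t|\le C\epsilon^{-1}N_te^{-c\mathcal E_t(\theta_1)}$ with probability at least $1-\epsilon-CN_{\min}^{-c}$. As $N_{\min}\to\infty$, type $t$ is therefore recovered consistently if $\mathcal E_t(\theta_1)\to\infty$, and exactly if $\mathcal E_t(\theta_1)\ge C\log N_t$. Since $\Gamma_t=0$ is always admissible, the theorem covers every $R$ and every $M_t$.

### 4.5 Minimax Lower Bound

**Theorem 4.** *Assume (A3) and $N_{\min}\ge C$, and use the full $\Gamma_1,\dots,\Gamma_T$. There is $\theta_0=\theta_0(K,T,\beta,\nu)\in(0,1]$ such that every estimator, even one that knows $P$, $M$ and $\pi$, satisfies*
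$$\max_{z\in\mathcal Z}\ \mathbb E\,\frac{|\mathcal M_t|}{N_t}\ge c\exp\{-C\,\mathcal E_t(\theta_0)\}.$$
*Moreover, if $\mathcal E_t(\theta_0)\le c\log N_t$, then $\max_{z\in\mathcal Z}\mathbb P(\mathcal M_t\ne\emptyset)\ge1/4$.*

Suppose that (A3) holds and the full choice is admissible. If none of the sums $\sum_{u\ge1}s_{tu}(a,b)$ lies in the fixed interval $[\theta_0,\theta_1)$, the two theorems involve the same exponent $\mathcal E_t$. Then
$$ce^{-C\mathcal E_t}\le\inf_{\hat z}\max_{z\in\mathcal Z}\mathbb E\frac{|\mathcal M_t|}{N_t}\le Ce^{-c\mathcal E_t}+CN_{\min}^{-c}.$$
As $N_{\min}\to\infty$, type $t$ can thus be clustered consistently if and only if $\mathcal E_t\to\infty$. Exact recovery becomes possible at $\mathcal E_t\asymp\log N_t$.

If some sum does lie in that interval, multiply every $N_t$ by an integer $k\ge\theta_1/\theta_0$. Each $s_{tu}$ with $u\ge1$ grows by a factor of at least $k$, so the new seed classes at $\theta_1$ refine the old ones at $\theta_0$. Lemma 6(b) and induction in (3) show that the new $\mathcal E_t(\theta_1)$ is at least $c$ times the old $\mathcal E_t(\theta_0)$. The bounds therefore match after a constant factor change in the network size.

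### 4.6 Comparison with the Spectral Bound

We use the revised statement of Theorem 4 of KRS. Let $\mathcal A_{ij}=P_{tu}(z_i,z_j)$ and $\mathcal X=\mathbb EX$. Let $\mathcal D$ be the diagonal matrix of row sums of $\mathcal A$, with smallest diagonal entry $d$. For $\tau,\alpha\ge0$, put $\mathcal L_\tau=(\mathcal D+\tau I)^{-1/2}\mathcal A(\mathcal D+\tau I)^{-1/2}$, and let $\lambda_*$ be the $TK$-th eigenvalue of $\mathcal L_\tau^2+\alpha\mathcal X\mathcal X^\top$.

With $\ell_\epsilon=\log(8N/\epsilon)$, their noise level $\eta$ and variance parameter $\varpi$ satisfy
$$\eta\ge12\sqrt{3\ell_\epsilon/(d+\tau)}+\sqrt{3\varpi\ell_\epsilon},\qquad \varpi\ge8\alpha^2\sum_r\Big(\sum_i\mathrm{Var}\,X_{ir}\Big)^2.$$
They prove (1) with probability $1-\epsilon$, for a centroid-based notion of misclustering, assuming
$$d+\tau>3\ell_\epsilon,\qquad \varpi>27\alpha^2N^2J^4\ell_\epsilon\ \text{ if }\alpha>0,\qquad \chi=\lambda_*/\eta\ge2. \tag{4}$$

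**Corollary 5.** *Assume (A2) and (4), and let the $\pi_t$ be the true community proportions. Suppose that all entries of each $P_{tu}$ are at least $\nu\rho_{tu}$. Suppose also that either $R\le N$ or all covariate variances are at least $\nu J^2$. Then $\mathcal E_t(\theta_1)\ge c\chi\ell_\epsilon$ for every $t$. In particular, if $\chi\ge C$, Het-Cov-Prop makes no error with probability at least $1-\epsilon-CN_{\min}^{-c}$.*

## 5 Illustrative Examples

In both examples the $\pi_t$ are uniform and unspecified blocks of $P$ are zero. There is one Gaussian covariate with $J=1$, whose mean is zero outside type 1.

### 5.1 Information Passing Through Unrecoverable Types

Take $K=2$ and $(N_1,N_2,N_3)=(n^9,n^5,n)$. Let $P_{12}$ and $P_{23}$ have diagonal entries $n^{-8}$ and $n^{-4}$, and off-diagonal entries half as large. Let $\Delta_{10}(1,2)=\kappa\le1/n$.

Then $\Delta_{21}\asymp\Delta_{32}\asymp n$ and $\Delta_{12}\asymp\Delta_{23}\asymp n^{-3}$. All direct network signals are $O(n^{-2})$, so each type has a single seed class. With $x_t^\ell=S_t^\ell[1,2]$, recursion (3) reads
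$$x_t^{\ell+1}=\Delta_{t0}+\sum_{u\ge1}\Delta_{tu}\big(1-e^{-x_u^\ell/2}\big).$$
Hence $x_1^L\asymp\kappa$, $x_2^L\asymp n\kappa$ and $x_3^L\asymp n^2\kappa$.

Types 1 and 2 cannot be clustered consistently. Type 3 can be if and only if $n^2\kappa\to\infty$, and it is exactly recoverable when $n^2\kappa\ge C\log n$. Neither the direct signal $s_{32}\asymp n^{-2}$ nor the known-label signal $\Delta_{32}\asymp n$ predicts this.

### 5.2 The Role of Nonlinear Features

Take $K=3$, $(N_1,N_2)=(n^5,n)$, $x=(-1,0,1)^\top$ and $y=(1,-2,1)^\top$. Let $P_{21}=n^{-4}(3\cdot\mathbf 1\mathbf 1^\top+xy^\top)$ and $M_1=\sqrt\kappa\,x$ with $\kappa\le1$.

For a type-2 node, neither the expected degree nor the expected sum of its neighbours' covariates depends on its label. However,
$$y^\top G_1^{L-1}y=6-8e^{-\kappa/2}+2e^{-2\kappa}+O(n^{-3}),$$
so $\mathcal E_2=\Theta(n\kappa^2)+O(n^{-2})$. Type 2 can be clustered consistently if and only if $n\kappa^2\to\infty$.

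## 6 Conclusion

Under the conditions of Section 4.5, the accuracy attainable for each node type is determined, up to constants, by $TK(TK+1)$ steps of recursion (3), and it is attained in polynomial time.

We have not identified the sharp constant in the exponent. Our constants deteriorate rapidly with $K$ and $T$, so the procedure establishes attainability and is not a practical replacement for spectral clustering. When $R>m$, both bounds remain valid, but the upper bound uses the covariates only through $s_{t0}$ and the two need not match.

## 7 Supplementary

### 7.1 Proof of Lemma 1

We use the following inequality of Nazarov (1993). If $p(x)=\sum_{a=1}^Kc_ae^{\mathrm ih_ax}$ with real $h_a$, and $E$ is a subset of positive measure of an interval $I$, then
$$\sup_I|p|\le\{C\,\mathrm{Leb}(I)/\mathrm{Leb}(E)\}^{K-1}\sup_E|p|.$$

**Lemma 6.** *(a) The vectors in (2) satisfy $f_\omega f_\omega^*\preceq C(1+\|\omega\|)^{2K^2}\mathsf K(S)$.*

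*(b) If $S'\preceq\kappa S$, then $\mathsf K(S')\preceq C_\kappa\mathsf K(S)$.*

*(c) Suppose $hh^\top\preceq\kappa S$, $x\in\mathbb R$, and $\varphi$ is smooth with compact support. Then $f=\varphi(h-x\mathbf 1)$ satisfies $ff^\top\preceq C_{\kappa,\varphi}\mathsf K(S)$.*

*Proof.* Let $\xi\sim N(0,1)$. By Markov's inequality, $|p|^2\le5\,\mathbb E|p(\xi)|^2$ on a subset of $[-1,1]$ of length at least one. Hence $|p(x)|^2\le C(1+|x|)^{2K}\mathbb E|p(\xi)|^2$ for all $x$. Applying this to $\omega\mapsto v^*f_\omega$ one coordinate at a time, for each $v\in\mathbb C^K$, proves (a).

For (b), write $S'^{1/2}=S^{1/2}W$ with $\|W\|^2\le\kappa$. Apply (a) at $W\omega$ and average over $\omega$.

For (c), write $h=S^{1/2}\omega$ with $\|\omega\|^2\le\kappa$. By Fourier inversion, $f$ is an integral of the vectors $f_{y\omega}$, $y\in\mathbb R$, against a rapidly decaying weight. Now apply (a). ∎

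We turn to Lemma 1. Put $n=TK$.

**Step 1: Couplings within classes are weak.** Consider any partitions that refine the seed classes, and let $\theta\le1$. If $N_u\ge N_t$ and $s_{tu}(a,b)<\theta$, then $\Delta_{tu}(a,b)\le2\sqrt{\theta N_u/N_t}$. Two members of a class are linked by a chain of fewer than $K$ such pairs. Therefore $\|\Pi_t^\perp B_{tu}\|^2\le C\sqrt{\theta N_u/N_t}$. This gives the bound on $\tilde P_{tu}$ in (iv) when $N_u\ge N_t$. The other case follows from $\tilde P_{tu}=\tilde P_{ut}^\top$.

Regard vectors of all types as elements of $\mathbb R^n$, extended by zero. Use the norm $\|f\|_*^2=\sum_t\sqrt{N_t}\|f_t\|^2$, where $f_t$ is the type-$t$ block. For $\theta\le\theta_\lambda$ with $\theta_\lambda$ small enough,
$$\|\lambda\tilde B_{tu}f\|_*\le\|f\|_*,\qquad\|f\circ g\|_*\le\|f\|_*\|g\|_\infty. \tag{5}$$

**Step 2: Choosing the partitions.** Given partitions, let $\mathcal W_0$ consist of the vectors listed in (iii). Let $\mathcal W_{k+1}$ consist of $\mathcal W_k$ and all $f\circ g$ and $\lambda\tilde B_{tu}g$ with $f,g\in\mathcal W_k$. Call these vectors *words*. The size of $\mathcal W_n$ is bounded in terms of $K$ and $T$.

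Say that a type-$t$ vector has *level* $\ell$ if $ff^\top\preceq C_\lambda G_t^\ell$, where $C_\lambda$ may be increased a bounded number of times. Indicators of seed classes have level 0. Lemma 6(b) and induction give $G_t^\ell\preceq CG_t^{\ell+1}$. Also,
$$G_t^\ell\circ G_t^\ell=G_t^0\circ\mathsf K(2S_t^\ell)\preceq CG_t^\ell.$$
So level $\ell$ implies level $\ell+1$, and it is preserved by products and bounded linear combinations. Since $\mathbf 1\mathbf 1^\top\preceq KG_t^0$, we also have $\mathsf K(S_t^\ell)\preceq KG_t^\ell$.

Suppose that the class indicators have level $\ell'$ and that $hh^\top\preceq C_\lambda S_t^{\ell'}$. There are two cases.

- If $\|\Pi_t^\perp h\|_\infty\le1$, take $\varphi(x)=x$ on $[-1,1]$. Then $\Pi_t^\perp h=\sum_{\mathcal C}1_{\mathcal C}\circ\varphi(h-\bar h_{\mathcal C}\mathbf 1)$, where $\bar h_{\mathcal C}$ is the class average. By Lemma 6(c), $\Pi_t^\perp h$ has level $\ell'$.
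- Otherwise, the values of $h$ on some class $\mathcal C$ have a gap larger than $1/K$, which splits it into $\mathcal C'$ and $\mathcal C''$. Take $\varphi$ supported in $[-1/K,1/K]$ with $\varphi(0)=1$. Then $1_{\mathcal C''}=1_{\mathcal C}\circ\prod_{a\in\mathcal C'}\{\mathbf 1-\varphi(h-h_a\mathbf 1)\}$. So both new indicators have level $\ell'$.

Now let the class indicators have level $\ell$. Every word other than an indicator or a product has the form $\Pi_t^\perp h$. Here $h$ is $B_{tu}1_{\mathcal C}$, a column of $\Gamma_t^{1/2}$, or $\lambda B_{tu}(g-\Pi_ug)$ for an earlier word $g$. If $\|g\|_\infty\le1$, then $\Pi_ug$ is a bounded combination of class indicators.

By (3) and induction on $k\le n$, one of two things happens. Either all words in each $\mathcal W_k$ have sup norm at most one and level $\ell+k+1$, or a class can be split so that all indicators have level $\ell+n+1$. In the second case we split it and start again.

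Starting from the seed classes, at most $n-1$ splits can occur. We end with partitions for which all words in $\mathcal W_n$ have sup norm at most one, and those in $\mathcal W_{n-1}$ have level $(n-1)(n+1)+n=L-1$.

**Step 3: Longer words add nothing.** Constants in this step do not depend on $\lambda$. Distances and projections refer to $\|\cdot\|_*$.

Put $\mathcal V_0=\{0\}$. For $j=1,\dots,n$, let $v_j$ be a word in $\mathcal W_{j-1}$ farthest from $\mathcal V_{j-1}$. Let $\delta_j$ be that distance, and let $\mathcal V_j=\mathrm{span}(v_1,\dots,v_j)$. Consider two statements about all $w\in\mathcal W_n$:

- $(\mathrm a_j)$ The projection $w'$ of $w$ onto $\mathcal V_j$ is a combination of $v_1,\dots,v_j$ with coefficients bounded by $C$.
- $(\mathrm b_j)$ $\|w-w'\|_*\le C\delta_{j+1}$.

Statement $(\mathrm a_0)$ is trivial. Assume $(\mathrm a_j)$ with $j<n$. We prove $(\mathrm b_j)$ by induction on the construction of $w$. It holds on $\mathcal W_j\supset\mathcal W_0$ by the choice of $v_{j+1}$. For the induction step, write
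$$\lambda\tilde B_{tu}g=\lambda\tilde B_{tu}g'+\lambda\tilde B_{tu}(g-g'),$$
$$f\circ g=f'\circ g'+(f-f')\circ g+f'\circ(g-g').$$
By $(\mathrm a_j)$, the first term on each right side is a bounded combination of words in $\mathcal W_j$. It is therefore within $C\delta_{j+1}$ of $\mathcal V_j$. The other terms have norm at most $C\delta_{j+1}$ by (5), since $\|g\|_\infty\le1$ and $\|f'\|_\infty\le C$.

By $(\mathrm b_j)$, the projection of $w$ onto $\mathcal V_{j+1}$ is $w'+x(v_{j+1}-v_{j+1}')$ for a scalar $x$ bounded by $C$. This proves $(\mathrm a_{j+1})$.

Finally, either $\mathcal V_n=\mathbb R^n$, or some $\delta_{j+1}=0$, in which case $\mathcal W_n\subset\mathcal V_j$. In both cases every word in $\mathcal W_n$ is a bounded combination of words in $\mathcal W_{n-1}$.

Set $\Sigma_t=\sum ww^\top$, summed over the type-$t$ words in $\mathcal W_{n-1}$. Then $|f|$ is the least Euclidean norm of a coefficient vector that represents $f$ by these words. This gives (iii). Step 2 gives (i) and the first part of (ii). Step 3 gives the rest of (ii) and (iv). ∎

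### 7.2 Proof of Theorem 2

We may assume that $N_{\min}$, and hence $m$, exceeds a large constant. By Chebyshev's inequality, with probability $1-C/m$ every fold contains $c_*N_t\pi_t(a)+O(\sqrt{mN_t})$ nodes of each community. Here $c_*$ is the probability of being assigned to a given fold. Chernoff's bound then gives, with probability $1-Ce^{-cN_{\min}}$,
$$\rho_{tu}\le\hat\rho_{tu}\le C(\rho_{tu}+1/N_u). \tag{6}$$
Condition on the folds and on $\hat\rho$, satisfying these bounds.

Each stage of Steps 1–4 uses edges and covariates that no earlier stage has used. So the vectors processed at a stage are conditionally independent across nodes, and identically distributed within each community. By (6), every $Y_i(F)$ has covariance $\preceq I$.

We use the list decoding result of Charikar, Steinhardt and Valiant (2017, Proposition 1.1 and Section 9). Suppose that at least $\alpha_0n$ of $n$ points are i.i.d. with covariance $\preceq I$, in dimension at most $\alpha_0n$. Their polynomial time algorithm returns $O(1/\alpha_0)$ points. With probability $1-e^{-\Omega(\alpha_0n)}$, one of these is within $O(\sqrt{\log(2/\alpha_0)/\alpha_0})$ of the mean.

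**Lemma 7 (Centres).** *Suppose that $n$ independent points in dimension at most $n/c_1$ form $K$ groups. Each group has at least $c_1n$ identically distributed points with covariance $\preceq I$. A polynomial time algorithm returns $K$ points such that, with probability $1-C/n$, every group mean is within $C$ of one of them. Here $C$ depends only on $K$ and $c_1$.*

*Proof.* Split the sample at random into halves. With probability $1-C/n$, each half has at least $c_1n/3$ points of each group. Cut the coordinates into a bounded number of blocks of dimension at most $c_1n/3$, and apply list decoding to the first half in each block. The span of all outputs has bounded dimension and passes within $C$ of every mean.

Project the second half onto this span. For a large constant $r$, the inequalities of Markov and Hoeffding show that, with probability $1-C/n$, fewer than $c_1n/10$ points are farther than $r$ from their projected mean. Keep a point if at least $c_1n/5$ points lie within $2r$ of it. Every projected mean then has a kept point within $r$, and every kept point is within $3r$ of a projected mean.

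Choose $K$ kept points in turn, each farthest from those already chosen (Gonzalez, 1985). Every kept point is within $6r$ of a chosen one. Otherwise $K+1$ kept points would be pairwise more than $6r$ apart, which is impossible. ∎

**Lemma 8.** *Fix $t$, $l$ and $0\le u\le T$. Let $\delta$ be the difference between the means of $Y_i(F_l^u)$ in communities $a$ and $b$ of type $t$. With probability $1-C/N_t$,*
$$\|\mathrm{Pr}_{\mathcal U_t(F_l^u)}\delta\|^2\ge c\{s_{tu}(a,b)-1\}.$$

*Proof.* Assume $s_{tu}(a,b)\ge1$, and put $\rho_{t0}=1$. Then $\Delta=\Delta_{tu}(a,b)\ge1$ and $N_u\rho_{tu}\ge1$, so $\|\delta\|^2\asymp\Delta$ by (6).

The subspace contains the difference $\delta+e$ of the two community averages over $I_1^t$. The coordinates of $e$ are independent and centred, with
$$\mathbb Ee_j^2\le C/N_t,\qquad \mathbb Ee_j^4\le C(N_t^{-2}+N_t^{-3}/\rho_{tu}).$$
Hence $\mathbb E\|e\|^2\le CN_u/N_t$, and
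$$\mathrm{Var}\langle e,\delta\rangle\le C\Delta^2/N_t,\qquad\mathrm{Var}\|e\|^2\le C(\Delta+N_u/N_t)^2/N_t.$$
By Chebyshev's inequality, $\langle\delta+e,\delta\rangle^2/\|\delta+e\|^2\ge c\Delta^2/(\Delta+N_u/N_t)$ with probability $1-C/N_t$. ∎

**Lemma 9.** *For any reals $x_1,\dots,x_K$, there is a complex polynomial $\tilde p$ in $q$ variables, of degree at most $q$, with the following property. If $y_1,\dots,y_q$ are independent, each with mean $x_a$ and variance at most $v$, then $\mathbb E\tilde p(y)=e^{\mathrm ix_a}$ and $\mathbb E|\tilde p(y)|^2\le C(1+v)^q$.*

*Proof.* Cut the sorted points into clusters at gaps larger than one. Fix a cluster and a point $x_0$ in it. List the points outside it as $b_1,b_2,\dots$ in increasing order of $r_j=|b_j-x_0|$, and put
$$u(x)=\prod_j\Big(\frac{b_j-x}{b_j-x_0}\Big)^{k_j},\qquad k_j=2^{j-1}K.$$
On the convex hull of the cluster, each ratio lies in $[1/(K+1),K+1]$ and has slope at most one in absolute value. So $e^{\mathrm ix}/u(x)$ has its first $K$ derivatives bounded there. By Newton's formula, its interpolating polynomial $g$ at the cluster points satisfies $|g(x)|\le C(1+|x-x_0|)^K$ on $\mathbb C$.

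On the complex unit disc around $b_j$,
$$|g(x)u(x)|\le Cr_j^{K+\sum_{i<j}k_i-k_j}=C.$$
The same bound is immediate on unit discs around the cluster points.

Summing $gu$ over the clusters gives a polynomial $p$ of degree at most $q$ with $p(x_a)=e^{\mathrm ix_a}$ for every $a$. By Cauchy's estimate, all its derivatives at each $x_a$ are bounded by $C$.

Let $\tilde p$ be the unique symmetric polynomial that is affine in each variable and satisfies $\tilde p(x,\dots,x)=p(x)$. By uniqueness, for each $a$,
$$\tilde p(y)=\sum_{k=0}^q\frac{p^{(k)}(x_a)}{k!\binom qk}\sum_{|I|=k}\prod_{l\in I}(y_l-x_a).$$
Both claims follow by independence. ∎

We now prove Theorem 2 by induction on $\ell$. Fix $H=H^t_{\ell,l}$ and condition on the success of all earlier stages. Call a polynomial in the features an *estimator of* $f\in\mathbb C^K$ if its mean is $f(a)$ for nodes in community $a$.

**Step 1: Estimating seed classes.** If $a$ and $b$ lie in different seed classes, then $s_{tu}(a,b)\ge\theta_1/T$ for some $u\ge1$. The preliminary label $(u,l')$ depends only on the projection of the data onto the span of the $K$ centres. The noise in this projection has mean square at most $K$. So, with probability at least $3/4$, the chosen centre is within $C$ of the projection of the node's mean onto $\mathcal U_t(F_{l'}^u)$.

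For large $\theta_1$, Lemma 8 therefore gives a set of labels that has probability at least $3/4$ under $a$ and at most $1/4$ under $b$. A bounded affine function $\phi_{ab}$ of its indicator has mean exactly 1 under $a$ and 0 under $b$.

Use a different $l'$ for each pair, which is possible since $q\ge K^2$. The $\phi_{ab}$ are then independent. For each seed class $\mathcal C$,
$$1-\prod_{a\in\mathcal C}\Big(1-\prod_{b\notin\mathcal C}\phi_{ab}\Big)$$
is a bounded estimator of $1_{\mathcal C}$, of degree at most $q$.

**Step 2: Estimating the kernel.** Let $\ell\ge1$. For each $l'\in[q]$, form a vector from the features coming from the folds $H^u_{\ell-1,l'}$, rescaled to use $\rho_{tu}$ in place of $\hat\rho_{tu}$. If $\Gamma_t\ne0$, append the $l'$-th group of covariates, centred and scaled as in $B_{t0}$.

For Gaussian covariates, append instead the whole centred and scaled vector plus $\sqrt q(\xi_{l'}-\bar\xi)$, where $\xi_1,\dots,\xi_q$ are auxiliary standard Gaussian vectors with average $\bar\xi$. Averaging over them at the end preserves polynomials and their means, and does not increase second moments.

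These $q$ vectors are independent and have covariance $\preceq qI$. By the induction hypothesis, the $K$ community means of each have Gram matrix at least
$$c\sum_uB_{tu}G_u^{\ell-1}B_{tu}^\top+\Gamma_t/(2q)\succeq cS_t^\ell.$$
So, for every $\omega$, each vector has a linear function that estimates $(S_t^\ell)^{1/2}\omega$ with variance at most $C\|\omega\|^2$. For $\ell=0$ this holds trivially.

Apply Lemma 9 and multiply by the independent estimator from Step 1. We obtain an estimator of
$$f_{\mathcal C,\omega}=1_{\mathcal C}\circ\exp\{\mathrm i(S_t^\ell)^{1/2}\omega\}$$
of degree at most $2q$, with second moments at most $C(1+\|\omega\|)^{2q}$. We take the estimator of least total second moment, which depends linearly on its target.

By (2), $G_t^\ell=\sum_{\mathcal C}\mathbb E_\omega f_{\mathcal C,\omega}f_{\mathcal C,\omega}^*$. Each column of $(G_t^\ell)^{1/2}$ equals $G_t^\ell x$ for some $x$ with $x^\top G_t^\ell x\le1$. Combine the estimators over $\mathcal C$ and $\omega$ with weights $f_{\mathcal C,\omega}^*x$, and take real parts. By Cauchy–Schwarz, each column has a real estimator with second moments at most $C$.

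**Step 3: Passing to the sample.** Let $\Phi$ be the $|H|\times K$ matrix of values of these estimators. Its columns lie in $\mathcal S_0$. Let $\Phi'$ be $\Phi$ with all entries exceeding $\sqrt{N_t/m}$ in absolute value set to zero. The variance of $\|\Phi'\|_F^2$ is at most $CN_t^2/m$. So the inequalities of Markov and Chebyshev give, with probability $1-C/m$,
$$\|\Phi\|_F^2\le mN_t,\qquad\|\Phi'\|_F^2\le CN_t,\qquad\|Z_H^\top\Phi-c_*N_t\Lambda_t(G_t^\ell)^{1/2}\|\le C\sqrt{mN_t}.$$

A node with a removed entry has $\|\mathrm{Pr}_{\mathcal S_0}e_i\|^2\ge m^{-2}$. Hence the columns of $\Phi'$ lie in $\mathcal S(H)$, and $\Phi'\Phi'^\top\preceq CN_t\mathrm{Pr}_{\mathcal S(H)}$. The removed entries have total absolute value at most $m^{3/2}\sqrt{N_t}$. It follows that
$$N_t^2\Lambda_tG_t^\ell\Lambda_t\preceq CN_t\,Z_H^\top\mathrm{Pr}_{\mathcal S(H)}Z_H+Cm^3N_tI.$$

With probability $1-C/m$, the $m^3$ random nodes include at least $cm^3$ from each community. Then $Z_H^\top\mathrm{Pr}_{\mathcal S(H)}Z_H\succeq cm^3I$, which absorbs the last term. A union bound over the folds and types completes the proof. ∎

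### 7.3 Proof of Theorem 3

Fix $t$. We may assume that $\mathcal E_t(\theta_1)$ exceeds a large constant. Let $\mu_a$ be the mean of $Y_i$ in community $a$, and put $D_{ab}=\|\mathrm{Pr}_{\mathcal U}(\mu_a-\mu_b)\|^2$.

Types $u$ with $N_u\rho_{tu}<1$ contribute at most $C$ to $s_{tu}(a,b)$ and to $S_t^L[a,b]$. For the other types, $\hat\rho_{tu}\asymp\rho_{tu}$. If $\Gamma_t\ne0$, then $R\le N_t$, so $\Gamma_t[a,b]\le2\Delta_{t0}(a,b)\le2s_{t0}(a,b)+2$. Theorem 2 and Lemma 8 therefore give, with probability $1-C/m$,
$$D:=\min_{a\ne b}D_{ab}\ge c\,\mathcal E_t(\theta_1)-C.$$

Since $\dim\mathcal U\le CN_t$, Lemma 7 applies. As $D$ is large, we can number the centres so that $\|\hat\mu_a-\mathrm{Pr}_{\mathcal U}\mu_a\|\le C$ for all $a$.

Fix $a<b$, and write $\delta=\mu_a-\mu_b$, $v=v_{ab}$ and $w=w_{ab}$. By (6), $\delta$ lies in the clipping region, so $\|w-\delta\|\le\|v-\delta\|$. Since $v\in\mathcal U$,
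$$2\langle w,\delta\rangle\ge2\langle v,\delta\rangle-\|v\|^2=D_{ab}-\|v-\mathrm{Pr}_{\mathcal U}\delta\|^2\ge D_{ab}-C.$$
Also $\|w\|\le\|v\|\asymp\sqrt{D_{ab}}$. Thus $\psi_i$ has covariance $\preceq I$, and its community means are at least $c_2\sqrt D$ apart for a constant $c_2>0$.

Each coordinate of $\psi_i$ is a sum of independent terms with total variance at most one. Its edge terms are bounded by $1/\|v\|\le C/\sqrt D$, and its covariate part is sub-Gaussian with variance proxy at most one. Bernstein's inequality gives
$$\mathbb P\big(\|\psi_i-\mathbb E\psi_i\|\ge c_2\sqrt D/4\big)\le Ce^{-cD}.$$
By Lemma 7, the centres computed from $I_4^t$ are within $C$ of the means of $\psi_i$. So, given the first part, the other nodes are misclassified independently, each with probability at most $Ce^{-cD}$.

The same holds for the second run. With probability $1-Ce^{-cN_t}$, each run makes fewer than $\beta N_t/100$ errors, and the third part has at least $\beta N_t/4$ nodes of each community. The matching in Step 5 is then correct. Let $\Omega$ be the intersection of all these events over the types. Its complement has probability at most $C/m\le CN_{\min}^{-c}$. ∎

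### 7.4 Proof of Theorem 4

In the *Gaussian experiment*, we observe $\bar P_{tu}(z_i,z_j)$ for $i<j$, and $B_{t0}(z_i,r)$, each with independent $N(0,\nu)$ noise. The next lemma is an instance of the "less noisy" comparison of channels; see Makur and Polyanskiy (2018) and Polyanskiy and Wu (2020).

**Lemma 10.** *Assume (A3). For any prior on $z$ and any function of $z$, the Bayes error probability given $(A,X)$ is at least half the Bayes error probability in the Gaussian experiment.*

*Proof.* Replace the observations one at a time, conditioning on all the others. Let $y$ be a two-valued observation, centred and scaled to have the same mean given $z$ as its Gaussian replacement $y'$. Let $h$ be a real function of $z$.

Every function of $y$ is affine, so observing $y$ reduces the mean squared error for $h$ by exactly $\mathrm{Cov}(h,y)^2/\mathrm{Var}(y)$. Observing $y'$ reduces it by at least $\mathrm{Cov}(h,y')^2/\mathrm{Var}(y')$. The covariances agree, and $\mathrm{Var}(y')\le\mathrm{Var}(y)$ by (A3). So the replacement cannot increase the minimum mean squared error. Neither can replacing a constant observation, or lowering the noise of a Gaussian covariate.

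Apply this to the indicator vector of the value to be guessed. Its minimum mean squared error lies between the Bayes error probability and twice that probability. ∎

Call the target type $t_0$, and let $a,b$ attain the minimum in $\mathcal E=\mathcal E_{t_0}(\theta_0)$. Fix a set $\mathcal I\subset V_{t_0}$ of at most $\sqrt{N_{t_0}}$ *special* nodes, and give them the label $a$. Give all other, *ordinary*, nodes independent labels drawn from the $\pi_t$.

Let $\mathbb P_0$ be the Gaussian experiment with these labels $z$. For $i_0\in\mathcal I$, let $\mathbb P_{i_0}$ be the same experiment with the label of $i_0$ changed to $b$.

Let $\mathcal B$ be the event that, in each type $t$, all ordinary community counts are within $10\sqrt{TN_t}$ of their means. It has probability at least $0.99$, and on it all these labelings lie in $\mathcal Z$.

**Lemma 11.** *For a suitable $\theta_0$ and every event $\mathcal F$ determined by the data,*
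$$\mathbb P_{i_0}(\mathcal F\mid\mathcal B)\ge1/4\quad\Longrightarrow\quad\mathbb P_0(\mathcal F\mid\mathcal B)\ge ce^{-C\mathcal E}.$$

*Proof.* We reveal side information under which the labels stay independent, and show that it accounts for all but a weak part of the data. A second moment bound handles the rest. The idea of a second moment calculation after iterated conditioning appears in Bolthausen (2019).

Put $\sigma^2=\nu/6$ and $\gamma_k=2^{-k}\gamma$, where $\gamma$ is fixed by $(T\beta^{-2}+K)/\gamma_1^2=\sigma^2/4$. Apply Lemma 1 with a value of $\lambda$ to be chosen in Step 2. Until then, constants do not depend on $\lambda$.

**Step 1: Side information.** For each ordinary $j\in V_u$, reveal its class $\mathcal C$ and
$$y_j^k=\gamma_k\Sigma_u^{1/2}e_{z_j}+\zeta_j^k,\qquad1\le k\le k_u:=\lceil\log_2N_u\rceil,$$
where the $\zeta_j^k$ are independent $N(0,I_K)$ vectors. After $k$ observations, the posterior of $z_j$ is $\Lambda_ug_j^k$, where
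$$g_j^k=\frac{1_{\mathcal C}\circ e^{h^k}}{\langle\pi_u,1_{\mathcal C}\circ e^{h^k}\rangle},\qquad h^0=0,\qquad h^k-h^{k-1}=\gamma_k\Sigma_u^{1/2}y_j^k-\tfrac12\gamma_k^2\,\mathrm{diag}\,\Sigma_u.$$
Keep $g_j^k$ constant for $k\ge k_u$. For special nodes, put $g_j^k=1_{\mathcal C}/\pi_{t_0}(\mathcal C)$ for all $k$, where $\mathcal C$ contains $a$. Write $D_j^0=g_j^0$, $D_j^k=g_j^k-g_j^{k-1}$, $g_j=\sum_kD_j^k$ and $p_j=\Lambda_ug_j$.

The vector $\mathrm{diag}\,\Sigma_u$ is the sum of the entrywise squares of the columns of $\Sigma_u^{1/2}$. So Lemma 1(ii) gives $|h^k-h^{k-1}|\le C\gamma_k(1+\|\zeta_j^k\|)$. The sum $\bar h$ of these norms over $k$ has bounded exponential moments of every fixed order.

The denominator of $g_j^k$ is at least $\beta e^{-C\bar h}$. Expanding the exponential and using (ii) and (iii) gives $|D_j^k|\le Ce^{C\bar h}|h^k-h^{k-1}|$. Hence
$$\mathbb E|D_j^k|^4\le C\gamma_k^4\quad(k\ge1),\qquad\mathbb E|g_j|^2\le C. \tag{7}$$

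**Step 2: A good event.** For a type $t$ and a node $j\in V_u$, put
$$f_{tj}^k=N_u^{-1/2}\Pi_t^\perp B_{tu}D_j^k.$$
We also let $j$ range over the covariates, with $f_{tj}^0=\Pi_t^\perp B_{t0}e_j$ and $f_{tj}^k=0$ for $k\ge1$. Define
$$w_{tj}^k=\gamma_{k+1}^{-1}(\Sigma_t^+)^{1/2}f_{tj}^k,\qquad r_{tj}=\sum_{k\ge k_t}f_{tj}^k.$$
Let $\mathsf W_t$ be the matrix with rows $(w_{tj}^0,\dots,w_{tj}^{k_t-1})$. Let $\Omega_0$ be the event that
$$\max_t\|\mathsf W_t\|\le\sigma,\qquad\sum_tN_t\sum_j\|r_{tj}\|_\infty^2\le1,\qquad\sum_uN_u^{-1}\sum_{j\in V_u}|g_j|^2\le C.$$

By Lemma 1(iii), $\sum_j|f_{tj}^0|^2\le T\beta^{-2}+K$. So the block $k=0$ of $\mathsf W_t$ has norm at most $\sigma/2$.

For $k\ge1$ we have $\Pi_uD_j^k=0$, so Lemma 1(iv) gives $|f_{tj}^k|\le C\lambda^{-1}N_u^{-1/2}|D_j^k|$. Let $x_j$ be row $j$ of $\mathsf W_t$ without its block $k=0$. These vectors are i.i.d. over the ordinary nodes of $V_u$. Each has at most $k_u$ nonzero blocks, and the blocks are uncorrelated because the $D_j^k$ are martingale differences. By (7),
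$$\Big\|\sum_{j\in V_u}\mathbb Ex_jx_j^\top\Big\|\le\frac C{\lambda^2},\qquad\mathbb E\Big\|\sum_{j\in V_u}(x_jx_j^\top-\mathbb Ex_jx_j^\top)\Big\|_F^2\le\frac{Ck_u^2}{\lambda^4N_u}\le\frac C{\lambda^4}.$$

The second quantity in the definition of $\Omega_0$ has mean at most $C\lambda^{-2}\sum_tN_t4^{-k_t}\le C\lambda^{-2}$. The third has bounded mean. By Markov's inequality, we can now fix $\lambda$ so that $\mathbb P(\Omega_0)\ge0.99$.

**Step 3: Generating the data from the side information.** For ordinary $i\in V_t$, put
$$\mathsf N_{ij}=\sum_{k<k_t}\langle w_{tj}^k,\zeta_i^{k+1}\rangle,\qquad\mathsf R_{ij}=r_{tj}(z_i).$$
For special $i$, set both to zero.

Given $z$ and the noises up to stage $k$, the $w_{tj}^k$ are known. So the $k$-th term of the array $\mathsf N$ is conditionally centred Gaussian. The sum of the conditional covariances is block diagonal, with block $\mathsf W_t\mathsf W_t^\top$ for each ordinary $i\in V_t$.

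Stop the sum just before the accumulated covariance ceases to be $\preceq\sigma^2I$. Call the result $\mathsf N'$ and its accumulated covariance $\mathsf C$. On $\Omega_0$ we have $\mathsf N'=\mathsf N$. Successive conditioning gives, for every fixed array $x$,
$$\mathbb E\big[\exp(\mathrm i\langle x,\mathsf N'\rangle+x^\top\mathsf Cx/2)\mid z\big]=1.$$
Let $\zeta'$ be an independent standard Gaussian array, and put $\mathsf N^*=\mathsf N'+(\sigma^2I-\mathsf C)^{1/2}\zeta'$. By the last display, $\mathsf N^*$ has law $N(0,\sigma^2I)$ and is independent of $z$.

Let $\mathcal G$ consist of the side information and $\zeta'$. Given $\mathcal G$, the ordinary labels are independent with laws $p_j$.

Let $W^1,W^2,W^3$ be further independent $N(0,\sigma^2I)$ arrays. We may realize the noise of the Gaussian experiment as
$$\mathsf N^*_{ij}+\mathsf N^*_{ji}+W^1_{ij}+W^2_{ij}+W^2_{ji}+W^3_{ij}$$
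for nodes $i<j$, and as $\mathsf N^*_{ij}+2W^1_{ij}+W^3_{ij}$ for covariates $j$.

Put $\xi_i=e_{z_i}-p_i$. For all ordered pairs of nodes, including $i=j$, put $\Theta_{ij}=\xi_i^\top\bar P_{tu}\xi_j$. For covariates $j$, put $\Theta_{ij}=0$. Let $v$ be the change in the array of means caused by relabeling $i_0$, with $v=0$ under $\mathbb P_0$. Define
$$U^1=\Theta+W^1,\qquad U^2=\mathsf R+W^2,\qquad U^3=v+W^3.$$

We claim that on $\Omega_0$ the data are a function of $(\mathcal G,U^1,U^2,U^3)$, the same function under both hypotheses. Indeed,
$$\bar P_{tu}(z_i,z_j)=(\bar P_{tu}p_j)(z_i)+(\bar P_{ut}p_i)(z_j)-p_i^\top\bar P_{tu}p_j+\Theta_{ij}.$$
For ordinary $i$,
$$(\bar P_{tu}p_j)(z_i)+\mathsf N_{ij}-\mathsf R_{ij}=(\Pi_t\bar P_{tu}p_j)(z_i)+\sum_{k<k_t}\langle w_{tj}^k,y_i^{k+1}\rangle,$$
and the right side is determined by $\mathcal G$. For special $i$, the left side is determined by $\mathcal G$ because $z_i=a$. In the same way, $B_{t0}(z_i,j)+\mathsf N_{ij}$ is determined by $\mathcal G$ for covariates $j$. This proves the claim.

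**Step 4: The second moment.** Let $Q$ be the law under which $\mathcal G$ is unchanged and $U^1,U^2,U^3$ are independent pure noise. Let $\Phi$ be the density of $(\mathcal G,U^1,U^2,U^3)$ under $\mathbb P_{i_0}$ with respect to $Q$. Using primes for a conditionally independent copy of the labels,
$$\mathbb E_Q[\Phi^2\mid\mathcal G]=\mathbb E\Big[\exp\big\{\sigma^{-2}(\langle\Theta,\Theta'\rangle+\langle\mathsf R,\mathsf R'\rangle+\langle v,v'\rangle)\big\}\,\Big|\,\mathcal G\Big].$$
We bound the three terms on $\Omega_0$. First, $\langle\mathsf R,\mathsf R'\rangle\le1$.

Next, $\xi_i$ sums to zero on every class, so $\Theta_{ij}=\xi_i^\top\tilde P_{tu}\xi_j$. With $O_t=\sum_{i\in V_t}\xi_i\xi_i'^\top$, Lemma 1(iv) gives
$$\langle\Theta,\Theta'\rangle=\sum_{t,u}\langle O_t,\tilde P_{tu}O_u\tilde P_{tu}^\top\rangle\le C\sqrt{\theta_0}\sum_t\|O_t\|_F^2/N_t.$$
Each entry of $O_t$ is a sum of independent centred terms bounded by one, plus at most $\sqrt{N_t}$ from the special nodes. By the inequalities of Hoeffding and Hölder, we can fix $\theta_0\le\theta_\lambda$ so that $\mathbb E[e^{2\langle\Theta,\Theta'\rangle/\sigma^2}\mid\mathcal G]\le C$.

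Finally, write $\Delta_u=\Delta_{t_0u}(a,b)$. For $u\ge1$ we have $\Delta_u\le N_u$, so $\Delta_u^2/N_u\le2s_{t_0u}(a,b)\le2\mathcal E$. The entry of $v$ for a node $j\in V_u\setminus\{i_0\}$ is $v_j=(e_b-e_a)^\top\bar P_{t_0u}e_{z_j}$, and $v_j^2\le C\Delta_u/N_u$. The contributions to $\langle v,v'\rangle$ are as follows.

- The covariates contribute $\Gamma_{t_0}[a,b]\le\mathcal E$.
- The special nodes contribute at most $C\Delta_{t_0}/\sqrt{N_{t_0}}\le C(1+\mathcal E)$.
- The ordinary nodes contribute conditionally independent terms $v_jv_j'$. By Lemma 1(i), their means satisfy
$$N_u^{-1}\{(e_b-e_a)^\top B_{t_0u}g_j\}^2\le CN_u^{-1}|g_j|^2S_{t_0}^L[a,b].$$
These means sum to at most $C\mathcal E$. The squared ranges sum to at most $C\sum_u\Delta_u^2/N_u\le C\mathcal E$.

Hoeffding's lemma and Cauchy–Schwarz now give $\mathbb E_Q[\Phi^21_{\Omega_0}]\le Ce^{C\mathcal E}$.

**Step 5: Changing the measure.** The law of $(z,\mathcal G,U^1,U^2)$ is the same under both hypotheses. Let $\Psi$ be the density, with respect to $Q$, of the measure $\mathbb P_0((\mathcal G,U^1,U^2)\in\cdot\,,\ \mathcal B)$. Then $\mathbb P_{i_0}(\mathcal B,\ \Psi<0.01)\le0.01$.

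By Step 3, the event $\mathcal F'=\mathcal F\cap\Omega_0\cap\{\Psi\ge0.01\}$ is determined by $(\mathcal G,U^1,U^2,U^3)$. It has $\mathbb P_{i_0}(\mathcal F')\ge0.2$. Cauchy–Schwarz and Step 4 give $Q(\mathcal F')\ge ce^{-C\mathcal E}$. Under $\mathbb P_0$, the array $U^3$ is independent pure noise, so
$$\mathbb P_0(\mathcal F\cap\mathcal B)\ge\int_{\mathcal F'}\Psi\,dQ\ge0.01\,Q(\mathcal F').\qquad∎$$

We now prove the first claim of Theorem 4. Take $\mathcal I=\{i,i'\}$, and test $\mathbb P_0(\cdot\mid\mathcal B)$ against $\mathbb P_i(\cdot\mid\mathcal B)$ with equal prior weights. By Lemmas 10 and 11, every test based on $(A,X)$ errs with probability at least $ce^{-C\mathcal E}$.

The test that checks whether $\hat z_i=\hat z_{i'}$ is correct unless $i$ or $i'$ is misclustered. The prior is supported on $\mathcal Z$ and gives each $z$ mass at most $2\beta^{-2}\pi(z)$, where $\pi(z)=\prod_t\prod_{j\in V_t}\pi_t(z_j)$. Hence
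$$\sum_{z\in\mathcal Z}\pi(z)\{\mathbb P_z(i\in\mathcal M_{t_0})+\mathbb P_z(i'\in\mathcal M_{t_0})\}\ge ce^{-C\mathcal E}.$$
Averaging over the pairs $i,i'$ proves the claim.

For the second claim, take $|\mathcal I|=\lfloor\sqrt{N_{t_0}}\rfloor$, draw $i_0$ uniformly from $\mathcal I$, and condition on $\mathcal B$. For any guess $\hat\imath$ in the Gaussian experiment, the events $\{\hat\imath=i\}$ are disjoint. By Lemma 11, at most $Ce^{C\mathcal E}$ indices satisfy $\mathbb P_i(\hat\imath=i\mid\mathcal B)\ge1/4$.

If $\mathcal E\le c\log N_{t_0}$, this is at most $|\mathcal I|/4$ indices, so the guess fails with probability at least $1/2$. By Lemma 10, every guess based on $(A,X)$ fails with probability at least $1/4$. An exact clustering of type $t_0$ would identify $i_0$, which proves the claim. ∎

### 7.5 Proof of Corollary 5

Fix communities $a\ne b$ of type $t$. Let $1_a,1_b\in\mathbb R^N$ be their indicators, $n_a,n_b$ their sizes, and $D_a\ge D_b$ their entries of $\mathcal D+\tau I$.

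The vector $x=1_a/n_a-1_b/n_b$ lies in the span of the $TK$ community indicators, on which the population operator has smallest eigenvalue $\lambda_*$. Since $\|x\|^2\ge1/N_t$,
$$\chi\eta=\lambda_*\le N_t\|\mathcal L_\tau x\|^2+\alpha N_tJ^2\Delta_{t0}(a,b). \tag{8}$$

Writing $\mathcal A_a$ for the column of $\mathcal A$ at a node of community $a$, we have
$$\mathcal L_\tau x=D_a^{-1/2}(\mathcal D+\tau I)^{-1/2}(\mathcal A_a-\mathcal A_b)+\big(\sqrt{D_b/D_a}-1\big)\mathcal L_\tau1_b/n_b.$$
For the first term, $D_a\ge\max(d+\tau,\nu N_u\rho_{tu})$, and type-$u$ nodes have regularized degree at least $\max(d+\tau,\nu N_t\rho_{tu})$.

For the second term, $\|\mathcal L_\tau\|\le1$, and
$$D_a-D_b=\sum_u\sqrt{N_u\rho_{tu}}\,(e_a-e_b)^\top B_{tu}\mathbf 1.$$
Since $\mathbf 1\mathbf 1^\top\preceq CG_u^{L-1}$ by Lemma 6(b), Cauchy–Schwarz gives $(D_a-D_b)^2\le CD_aS_t^L[a,b]$. Altogether,
$$N_t\|\mathcal L_\tau x\|^2\le\frac C{d+\tau}\Big(S_t^L[a,b]+\sum_{u\ge1}y_u\Big),\qquad y_u=\Delta_{tu}(a,b)\min(1,N_t/N_u).$$

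Suppose that the first term of (8) is at least $\chi\eta/2$. By (4), $(d+\tau)\eta\ge\ell_\epsilon$, so $S_t^L[a,b]+\sum_uy_u\ge c\chi\ell_\epsilon$. The claim follows because $s_{tu}(a,b)\ge\frac12\min(y_u,y_u^2)$ and $\chi\ell_\epsilon\ge1$.

Otherwise $\alpha>0$, and the second term of (8) is at least $\chi\eta/2$. The hypotheses give $\varpi\ge c\alpha^2N^2J^4\max(\ell_\epsilon,R/N)$. Hence
$$\Delta_{t0}(a,b)\ge c\chi\,(N/N_t)\sqrt{\ell_\epsilon\max(\ell_\epsilon,R/N)},$$
and so $s_{t0}\ge\frac12\min(\Delta_{t0},N_t\Delta_{t0}^2/R)\ge c\chi\ell_\epsilon$.

The statement on exact recovery follows from Theorem 3 and Markov's inequality. ∎
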